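\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}_m}
\newcommand{\T}{\mathcal{T}_m}
\newcommand{\R}{\mathbb{R}}

\title{An elementary proof of the Hached--Jbilou error bound for differential Lyapunov matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hached and Jbilou gave a computable bound for the error made in projecting a differential Lyapunov equation onto a block or extended block Krylov subspace. It applies when the coefficients are constant, the initial value is reproduced exactly and the projected equation is solved exactly. We prove this bound in the spectral norm, with the same constant and no stability assumption, by differentiating one scalar function at its maximum. The proof needs neither a solution formula nor an estimate of the matrix exponential. The same argument treats time-varying coefficients, on a fixed subspace containing the range of the source term, and the projection error of the implicit Euler scheme when the logarithmic norm is nonpositive. An example shows that the constant is optimal.
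\end{abstract}

\section{Introduction}
This note concerns the differential Lyapunov equation
\begin{equation}\label{dle}
\dot X(t)=AX(t)+X(t)A^T+BB^T,\qquad X(t_0)=X_0,\qquad t\in[t_0,T_f],
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times s}$ and $X_0$ is symmetric. The equation governs the finite-time Gramians used in control and model reduction. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and
\[
\mu=\mu_2(A)=\tfrac12\lambda_{\max}(A+A^T)=\max_{\|x\|=1}x^TAx
\]
is the logarithmic norm of $A$.

For large $n$, Hached and Jbilou \cite{HJ} project \eqref{dle} onto a Krylov subspace. They run $m$ steps of the block Arnoldi algorithm (block size $d=s$) or of its extended version \cite{DK,Sim} (block size $d=2s$) on the pair $(A,B)$. This gives $\V\in\R^{n\times md}$ and $V_{m+1}\in\R^{n\times d}$ such that $[\V,V_{m+1}]$ has orthonormal columns and
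\begin{equation}\label{arnoldi}
A\V=\V\T+V_{m+1}T_{m+1,m}\,[0,\ldots,0,I_d],\qquad B=\V B_m,
\end{equation}
where $\T=\V^TA\V$, $B_m=\V^TB$ and $T_{m+1,m}\in\R^{d\times d}$. The approximate solution is $X_m=\V G_m\V^T$, where
\begin{equation}\label{small}
\dot G_m=\T G_m+G_m\T^T+B_mB_m^T,\qquad G_m(t_0)=\V^TX_0\V.
\end{equation}
We write $E_m=X-X_m$ for the error and $\bar G_m$ for the last $d$ rows of $G_m$. The main estimate of \cite{HJ}, and the one tested numerically there, is the following.

\begin{theorem}[{\cite[Theorem 2.5]{HJ}}]\label{HJthm}
If $\mu<0$ and $X_m(t_0)=X_0$, then for $t\in[t_0,T_f]$
\begin{equation}\label{HJbound}
\|E_m(t)\|\le\|T_{m+1,m}\|\;\max_{\tau\in[t_0,t]}\|\bar G_m(\tau)\|\;\frac{e^{2\mu(t-t_0)}-1}{2\mu}.
\end{equation}
\end{theorem}

The proof in \cite{HJ} is a short computation resting on three prior results. These are the variation of constants formula for Lyapunov equations, the inequality $\|e^{tA}\|\le e^{\mu t}$ for $t\ge0$, and a formula for the norm of the residual. The last is worked out in \cite[Proposition 2.2]{HJsyl} through the singular values of a block matrix. The same route is taken for Sylvester equations in \cite[Proposition 2.5]{HJsyl} and for the global Arnoldi method in \cite[Theorem 4.5]{HJglob}. The analysis of Riccati equations by Koskela and Mena \cite[Lemma 5.1]{KM} also starts from variation of constants. Energy estimates such as \cite[Proposition 1]{BN} avoid the exponential. Applied to the vectorized equation, however, they measure the error in the Frobenius norm, for which \eqref{HJbound} is false (Section~\ref{sec:ex}).

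The proof below dispenses with all three prior results and needs no Gronwall or comparison lemma in their place. It uses the symmetry of the error instead. If $x$ is a unit eigenvector of $E_m$ with eigenvalue $\lambda$, then $x^T(AE_m+E_mA^T)x=2\lambda\,x^TAx$. It is enough to use this identity for one vector at one instant.

The device itself is classical. Testing an algebraic Lyapunov equation with an eigenvector of its solution is a standard source of eigenvalue bounds; see the survey \cite{KMA}. Liu, Zhang and Huang \cite{LZH} pass from the differential Lyapunov equation to differential equations for the eigenvalues of its solution. Freezing the eigenvector at an extremal point, so that no eigenvalue has to be differentiated, is the idea of Hamilton's maximum principle for tensors \cite[Section 9]{Ham}. The exponential weight is borrowed from the parabolic maximum principle \cite{PW}. Our contribution is the application of these ideas to \eqref{HJbound}.

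Section~\ref{sec:main} contains the whole proof. Sections~\ref{sec:bdf} and~\ref{sec:ltv} adapt it to the implicit Euler scheme and to time-varying coefficients, and Section~\ref{sec:ex} examines the sharpness of the bound.

\section{The error bound: using an eigenvector of the error}\label{sec:main}
Set $\varphi(\tau)=(e^{2\mu(\tau-t_0)}-1)/(2\mu)$, or $\varphi(\tau)=\tau-t_0$ if $\mu=0$. In both cases
\[
\dot\varphi=2\mu\varphi+1,\qquad\varphi(t_0)=0.
\]
The matrices $X$ and $G_m$ are symmetric, because their transposes solve the same linear initial value problems. Hence $E_m$ is symmetric. The next result contains Theorem~\ref{HJthm}, since $\|T_{m+1,m}\bar G_m\|\le\|T_{m+1,m}\|\,\|\bar G_m\|$.

\begin{theorem}\label{main}
Let $X_m(t_0)=X_0$ and $t\in[t_0,T_f]$. Whatever the sign of $\mu$,
\[
\|E_m(t)\|\le r\,\varphi(t),\qquad\text{where}\quad r=\max_{\tau\in[t_0,t]}\|T_{m+1,m}\bar G_m(\tau)\|.
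\]
\end{theorem}

\begin{proof}
Multiply \eqref{small} by $\V$ on the left and by $\V^T$ on the right, and subtract the result from \eqref{dle}. By \eqref{arnoldi},
\begin{equation}\label{err}
\dot E_m=AE_m+E_mA^T+S+S^T,\qquad S=V_{m+1}T_{m+1,m}\bar G_m\V^T.
\end{equation}
Every unit vector $x$ satisfies $2\|V_{m+1}^Tx\|\,\|\V^Tx\|\le\|V_{m+1}^Tx\|^2+\|\V^Tx\|^2\le1$, so
\begin{equation}\label{cs}
2\,|x^TSx|\le\|T_{m+1,m}\bar G_m\|.
\end{equation}

Suppose that $\|E_m(t)\|>r\varphi(t)$, and fix $\kappa>2\mu$ (for Theorem~\ref{HJthm}, take $\kappa=0$). The continuous function $e^{-\kappa\tau}\bigl(\|E_m(\tau)\|-r\varphi(\tau)\bigr)$ vanishes at $t_0$, so it attains a positive maximum over $[t_0,t]$ at some $\tau_*>t_0$. By symmetry, there are a unit vector $x$ and a sign $\sigma=\pm1$ with $\sigma E_m(\tau_*)x=\|E_m(\tau_*)\|\,x$. Put
\[
g(\tau)=\sigma\,x^TE_m(\tau)x-r\varphi(\tau).
\]
Then $g\le\|E_m\|-r\varphi$, with equality at $\tau_*$. Thus $e^{-\kappa\tau}g(\tau)$ is also maximal at $\tau_*$, and since $\tau_*>t_0$ its derivative there is nonnegative. By \eqref{err} and \eqref{cs} we get, at $\tau_*$,
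\[
\kappa g\;\le\;\dot g\;=\;2\|E_m\|\,x^TAx+2\sigma\,x^TSx-r(2\mu\varphi+1)\;\le\;2\mu\bigl(\|E_m\|-r\varphi\bigr)\;=\;2\mu g.
\]
This is impossible, because $g(\tau_*)>0$ and $\kappa>2\mu$.
\end{proof}

\begin{remark}
The theorem covers both approaches of \cite{HJ}. The second approach starts from \eqref{small}. The first takes $X_0=0$ and sets $G_m(t)=\int_0^{t-t_0}K(u)\,du$, with $K(u)=e^{u\T}B_mB_m^Te^{u\T^T}$. This is the same function, since integrating $K'=\T K+K\T^T$ over $[0,t-t_0]$ gives \eqref{small}.
\end{remark}

\begin{remark}
The residual formula \cite[Theorem 2.2]{HJ} comes as a by-product. By \eqref{err}, the residual $R_m=\dot X_m-AX_m-X_mA^T-BB^T$ equals $-(S+S^T)$, a standard identity (see \cite[Lemma 5.1]{KM}). As $R_m$ is symmetric, \eqref{cs} gives $\|R_m\|\le\|T_{m+1,m}\bar G_m\|$. Equality holds because $V_{m+1}^TR_m\V=-T_{m+1,m}\bar G_m$.
\end{remark}

\section{The discrete case: the one-step BDF method}\label{sec:bdf}
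Assume in this section that $\mu\le0$. Take any grid $t_0<t_1<\dots<t_N\le T_f$, with steps $h_k=t_{k+1}-t_k$. The one-step backward differentiation formula (implicit Euler) for \eqref{dle} and \eqref{small} reads
\begin{align*}
P_{k+1}&=P_k+h_k\,(AP_{k+1}+P_{k+1}A^T+BB^T), & P_0&=X_0,\\
Y_{k+1}&=Y_k+h_k\,(\T Y_{k+1}+Y_{k+1}\T^T+B_mB_m^T), & Y_0&=\V^TX_0\V.
\end{align*}
The linear maps to be inverted have eigenvalues $1-h_k(\lambda_i+\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $A$ or of $\T$. Since $\operatorname{Re}\lambda_i\le\mu\le0$, the iterates exist and are unique, and hence symmetric. The next result bounds the error due to the projection; it does not include the error of the time discretization.

\begin{theorem}
Let $\mu\le0$ and $\V Y_0\V^T=X_0$, and let $\bar Y_k$ consist of the last $d$ rows of $Y_k$. Then
\[
\|P_N-\V Y_N\V^T\|\le r\,\varphi(t_N),\qquad\text{where}\quad r=\max_{1\le k\le N}\|T_{m+1,m}\bar Y_k\|.
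\]
\end{theorem}

\begin{proof}
Put $D_k=P_k-\V Y_k\V^T$ and $S_k=V_{m+1}T_{m+1,m}\bar Y_k\V^T$. As in \eqref{err},
\[
D_{k+1}=D_k+h_k\,(AD_{k+1}+D_{k+1}A^T+S_{k+1}+S_{k+1}^T).
\]
Choose a unit vector $x$ and a sign $\sigma$ with $\sigma D_{k+1}x=\|D_{k+1}\|x$. Multiplying by $\sigma x^T$ on the left and by $x$ on the right, and using \eqref{cs} for $S_{k+1}$, we find
\[
(1-2\mu h_k)\,\|D_{k+1}\|\le\|D_k\|+h_kr.
\]
Since $\mu\le0$, the function $\varphi$ is concave. Hence $\varphi(t_{k+1})-\varphi(t_k)\ge h_k\dot\varphi(t_{k+1})$, that is,
\[
(1-2\mu h_k)\,\varphi(t_{k+1})\ge\varphi(t_k)+h_k.
\]
Induction from $D_0=0$ gives $\|D_k\|\le r\varphi(t_k)$ for all $k\le N$.
\end{proof}

\section{Application: time-varying coefficients}\label{sec:ltv}
Now let $A$ and $B$ in \eqref{dle} depend continuously on time. Let $\V$ be any constant matrix with orthonormal columns whose range contains that of $B(t)$ for every $t$. Define $G_m$ by \eqref{small}, with $\T(t)=\V^TA(t)\V$ and $B_m(t)=\V^TB(t)$. The initial error need not vanish. We obtain a spectral norm analogue of the estimate for vector systems in \cite[Proposition 1]{BN}.

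\begin{theorem}
Under these assumptions, $\|E_m\|\le\psi$ on $[t_0,T_f]$, where $\psi$ solves the scalar problem
\[
\dot\psi=2\mu_2(A(t))\,\psi+\bigl\|\bigl(A(t)\V-\V\T(t)\bigr)G_m(t)\bigr\|,\qquad\psi(t_0)=\|E_m(t_0)\|.
\]
\end{theorem}

\begin{proof}
The differential equation in \eqref{err} holds with $S=(A\V-\V\T)G_m\V^T$, and $\dot\psi=2\mu_2(A)\psi+\|S\|$. With $\Pi=\V\V^T$ we have $S=(I-\Pi)S\Pi$. For a unit vector $x$ it follows that
\[
2\,|x^TSx|\le2\,\|S\|\,\|(I-\Pi)x\|\,\|\Pi x\|\le\|S\|.
\]
Repeat the second paragraph of the proof of Theorem~\ref{main}, with $\psi$ in place of $r\varphi$ and with $\kappa>2\max_{[t_0,T_f]}\mu_2(A)$. It yields $\kappa g(\tau_*)\le2\mu_2(A(\tau_*))\,g(\tau_*)$ with $g(\tau_*)>0$, a contradiction.
\end{proof}

\section{An example}\label{sec:ex}
Take $t_0=0$, $X_0=0$, $a>0$ and
\[
A=\begin{pmatrix}-1&0\\a&-1\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad\text{so that}\quad\mu=-1+\frac a2.
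\]
One Arnoldi step gives the two coordinate vectors as $V_1$ and $V_2$, with $\mathcal T_1=-1$ and $T_{2,1}=a$. The entries $x_{ij}$ of $X$ satisfy $\dot x_{11}=-2x_{11}+1$ and $\dot x_{21}=-2x_{21}+ax_{11}$. Therefore
\[
G_1(t)=x_{11}(t)=\frac{1-e^{-2t}}{2},\qquad x_{21}(t)=\frac a4\bigl(1-(1+2t)e^{-2t}\bigr).
\]
Both off-diagonal entries of $E_1$ equal $x_{21}$, so $\|E_1\|\ge x_{21}$ and $\|E_1\|_F\ge\sqrt2\,x_{21}$. For $a<2$, the right-hand side $b(t)$ of \eqref{HJbound} tends to $a/(4-2a)$ as $t\to\infty$. Thus
\[
\lim_{t\to\infty}\frac{x_{21}(t)}{b(t)}=1-\frac a2.
\]
Letting $a\to0$ shows that the right-hand side of \eqref{HJbound} cannot be multiplied by any absolute constant less than $1$. For $a<2-\sqrt2$ and large $t$, the bound fails in the Frobenius norm, so the unsubscripted norm in \cite[Theorem 2.5]{HJ} cannot be read that way.

For $a>2$, both eigenvalues of $A$ equal $-1$ while $\mu>0$. Stability of the spectrum, which is assumed in \cite{HJ} alongside $\mu<0$, is therefore the weaker of the two conditions. Theorem~\ref{main} requires neither.

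\section{Conclusion}
The spectral norm bound of Hached and Jbilou follows from the Arnoldi relation, the inequality $2ab\le a^2+b^2$, and the sign of a derivative at a maximum. Because the error is symmetric, one of its eigenvectors does the work of both the solution formula and the estimate of the matrix exponential, with no loss in the constant.

\begin{thebibliography}{99}
\bibitem{BN} M. Billaud-Friess and A. Nouy, \emph{Dynamical model reduction method for solving parameter-dependent dynamical systems}, arXiv:1604.05706, 2016.

\bibitem{DK} V. Druskin and L. Knizhnerman, \emph{Extended Krylov subspaces: approximation of the matrix square root and related functions}, SIAM J. Matrix Anal. Appl., 19 (1998), pp.~755--771.

\bibitem{HJ} M. Hached and K. Jbilou, \emph{Numerical solutions to large-scale differential Lyapunov matrix equations}, arXiv:1705.09362, 2017.

\bibitem{HJsyl} M. Hached and K. Jbilou, \emph{Computational Krylov-based methods for large-scale differential Sylvester matrix problems}, arXiv:1707.02078, 2017.

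\bibitem{HJglob} M. Hached and K. Jbilou, \emph{Numerical methods for differential linear matrix equations via Krylov subspace methods}, arXiv:1805.10192, 2018.

\bibitem{Ham} R. S. Hamilton, \emph{Three-manifolds with positive Ricci curvature}, J. Differential Geom., 17 (1982), pp.~255--306.

\bibitem{KM} A. Koskela and H. Mena, \emph{Analysis of Krylov subspace approximation to large-scale differential Riccati equations}, Electron. Trans. Numer. Anal., 52 (2020), pp.~431--454. Numbering as in arXiv:1705.07507.

\bibitem{KMA} W. H. Kwon, Y. S. Moon and S. C. Ahn, \emph{Bounds in algebraic Riccati and Lyapunov equations: a survey and some new results}, Internat. J. Control, 64 (1996), pp.~377--389.

\bibitem{LZH} J. Liu, J. Zhang and H. Huang, \emph{The eigenvalue product bounds of the Lyapunov matrix differential equation and the stability of a class of time-varying nonlinear system}, J. Inequal. Appl., 2019, article 172.

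\bibitem{PW} M. H. Protter and H. F. Weinberger, \emph{Maximum Principles in Differential Equations}, Prentice-Hall, Englewood Cliffs, 1967.

\bibitem{Sim} V. Simoncini, \emph{A new iterative method for solving large-scale Lyapunov matrix equations}, SIAM J. Sci. Comput., 29 (2007), pp.~1268--1288.
\end{thebibliography}
\end{document}
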